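# Storage Capacity for Multi-Peak States in Layered Associative Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In a layered Hebbian network of spiking neurons, a memory pattern can travel as two pulse packets that do not interact. Ishibashi, Hamaguchi and Okada found this two-peak state and noted that the decoupling behind it is lost with three patterns. We ask how many unbiased random patterns can be stored with $N$ neurons per layer if each must split into $B$ non-interacting packets of comparable size. The couplings and the splittings are arbitrary. For $B$ a power of two up to $N/(\log N)^2$, and a small constant tolerance on crosstalk, the capacity is of order $N\log(2B)/B$. This order is attained by a Hebbian rule that also stores products of patterns.

For fixed $B$, packets of asymptotically equal size and exact independence in a deep network, we obtain sharp constants. Storing $p$ patterns requires couplings of rank at least $(1-o(1))pB/\log_2(2B)$, and this is attained when $B$ is a power of two. Thus two peaks are the most that the Hebbian rank $p$ allows. For powers of two, the capacity is exactly $\log_2(2B)/(2B-1)$ patterns per neuron if inhibition is weaker than excitation, and less than twice this value if they are balanced. Finally, we drop independence and assume only a firing margin and bounded mean-square input. At depth at least $2\log_2(2B)$, the capacity is then $O(N\log^2(2B)/B)$.

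## I. Introduction

A recalled memory can carry information both in which neurons fire and in when they fire. Synfire chains [1] are a simple setting in which to ask how much of each kind a network can hold. A homogeneous chain transmits a synchronous volley, called a pulse packet [2, 3]. The number of chains that fit into one network has been estimated for several neuron models [4–6].

Ishibashi, Hamaguchi and Okada [7] studied integrate-and-fire neurons in a layered associative network [8]. When two patterns are active, the input currents separate into two closed systems. A memory then travels as two packets, whose time lag is preserved and carries information about the cue. They remarked that this independence fails for three or more patterns. Their sequel [9] showed that it also fails for biased patterns, and estimated the storage capacity for ordinary recall by simulation. To our knowledge, neither the possibility nor the cost of more than two independent packets per memory has been determined.

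In this paper we determine that cost, optimizing over all couplings in the spirit of Gardner [10]. An obvious way to obtain $B$ packets is to cut each layer into $B$ modules, which multiplies the number of overlaps by $B$. We show that one can save a factor $\log_2(2B)$ by letting several memories share the same packets. Our main results are lower bounds showing that no choice of couplings or packets saves more.

Section II defines the network and independent splittings. Section III applies the Fokker-Planck method to a Hebbian rule with products of patterns. Section IV gives the capacity: §IV A contains the construction, and §IV B contains the lower bounds for exact independence, approximate independence and mere propagation. Section V summarizes the results and their limits.

## II. Layered Associative Network

The network has layers $l=0,\dots,L$, each with $N$ neurons. The pattern bits $\xi_i^{l,\mu}$, $\mu=1,\dots,p$, are independent and uniform on $\{\pm1\}$. The coupling from neuron $j$ on layer $l$ to neuron $i$ on layer $l+1$ is a real number $J^l_{ij}$. As in [7], the membrane potential obeys

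$$
dv=\Big(-\frac{v-V_{\rm rest}}{\tau}+\frac{I^\alpha(t)+I_0}{C_m}\Big)dt+D'\,dW . \tag{1}
$$

The current $I^\alpha$ is $\beta$ times the convolution of $\alpha(t)=\alpha^2te^{-\alpha t}$ with the $J$-weighted sum of presynaptic spike trains. On reaching $V_{\rm th}$, a neuron fires, and it restarts from $V_{\rm reset}$ after a refractory time $t_{\rm ref}>0$. The noises of different neurons are independent.

**Splittings.** Fix an integer $B\ge1$ and put

$$
k=\log_2(2B).
$$

A *splitting* of layer $l$ gives, for each memory $\mu$, a partition of the neurons into $2B$ groups $G^l_{\mu bs}$. Here $b=1,\dots,B$ and $s=\pm$, and we require $\xi_i^{l,\mu}=s$ on $G^l_{\mu bs}$. The two groups with index $b$ form *channel* $b$ of memory $\mu$. The splitting is *$\eta$-balanced* if every group has at most $(1+\eta)N/(2B)$ neurons.

Write $\mathbf 1_G$ for the indicator vector of $G$, and fix $\gamma\in[0,1]$. The channels are *independent* if, for all $l<L$ and all $\mu,b,s$,

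$$
J^l\,\mathbf 1_{G^l_{\mu bs}}=\tfrac12\Big(\mathbf 1_{G^{l+1}_{\mu bs}}-\gamma\,\mathbf 1_{G^{l+1}_{\mu,b,-s}}\Big). \tag{2}
$$

If the neurons of each group share a spike train $\nu_{bs}$, then group $(b,s)$ on the next layer receives $\frac12(\nu_{bs}-\gamma\nu_{b,-s})$. For $B=2$ and $\gamma=1$, these are the decoupled equations $I_{++}=\frac12(\nu_{++}-\nu_{--})$, and so on, obtained in [7] for $N\to\infty$. Values $\gamma<1$ describe weaker inhibition.

Equation (2) produces *$B$-peak states*. Let $D'=0$, and suppose that the neurons start at a subthreshold equilibrium. Suppose also that the current $\frac12\beta\alpha(t)$ evokes exactly one spike, at time $d$. If each $G^0_{\mu b+}$ fires once at an arbitrary time $t_b$, then $G^l_{\mu b+}$ fires once at $t_b+ld$, and no other neuron fires. The memory is recalled without error, and all $B-1$ time lags are preserved.

For $\gamma=1$, we measure the failure of (2) by the *crosstalk*

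$$
\varepsilon^l=\frac{2}{Np}\sum_{\mu,b,s}\Big\|J^l\mathbf 1_{G^l_{\mu bs}}-\tfrac12\big(\mathbf 1_{G^{l+1}_{\mu bs}}-\mathbf 1_{G^{l+1}_{\mu,b,-s}}\big)\Big\|^2 . \tag{3}
$$

It is normalized so that $J^l=0$ gives $\varepsilon^l=1$.

**The product rule.** Let $B$ be a power of two. Divide the patterns into $q=\lceil p/k\rceil$ blocks of size $k$, padding the last block with extra random patterns. For a memory $\mu$, take as groups the $2^k$ sublattices of its block, that is, the sets on which the block has a given value $\sigma\in\{\pm1\}^k$. Pair $\sigma$ with $-\sigma$ to form the channels. We call this the *sublattice splitting*.

Let $\mathcal A$ be the family of odd-sized subsets of blocks, so that $|\mathcal A|=R:=qB$. With $\chi_A(\boldsymbol\xi)=\prod_{\mu\in A}\xi^\mu$, put

$$
J^l_{ij}=\frac1N\sum_{A\in\mathcal A}\chi_A(\boldsymbol\xi^{l+1}_i)\,\chi_A(\boldsymbol\xi^l_j). \tag{4}
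$$

For $B\le2$ this is the Hebb rule of [7]. For $B=4$ it adds one product $\xi^1\xi^2\xi^3$ to every three patterns. Sublattices and products of patterns are familiar from the theory of nonlinear synapses [11].

Let $\mathcal P$ be the orthogonal projection onto the span of the $\chi_A$, $A\in\mathcal A$, for the uniform measure on pattern vectors $x$. If $g$ depends on a single block, its Fourier expansion gives

$$
(\mathcal Pg)(x)=\tfrac12\big(g(x)-g(-x)\big). \tag{5}
$$

## III. Fokker-Planck Method

We first check that rule (4) decouples the channels in the presence of noise. Let $D'>0$, fix a time window $[0,T]$, and in this section let $\|\cdot\|$ be the norm of $L^2[0,T]$. On layers $l\ge1$, the neurons start independently from the stationary state without input, and the synaptic currents start from zero.

Let $n_j^l(t)$ count the spikes of neuron $j$ up to time $t$. A neuron with cumulative input $h=\sum_jJ_{ij}n_j$ receives the current

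$$
I^\alpha(t)=\beta\int_0^t\alpha'(t-u)h(u)\,du .
$$

Let $\Phi(h)(t)$ be its expected spike count. This is the time integral of the firing rate computed from the Fokker-Planck equation for (1) [3, 7].

We activate one block. On layer 0, the pairs consisting of a pattern vector and a spike train are independent and identically distributed. The conditional law of the train depends only on the sublattice $\sigma$ of that block, and each train has at most $1+T/t_{\rm ref}$ spikes. Let $\bar n^0_\sigma$ be its mean count, and define

$$
\bar h^{l+1}_\sigma=\tfrac12\big(\bar n^l_\sigma-\bar n^l_{-\sigma}\big),\qquad \bar n^{l+1}_\sigma=\Phi(\bar h^{l+1}_\sigma). \tag{6}
$$

These are $B$ uncoupled copies of the equations for a network with a single pattern.

**Theorem 1.** *Use the couplings (4), and let $\hat n^l_\sigma$ be $2B/N$ times the sum of $n_i^l$ over sublattice $\sigma$. For each $l\ge1$,*

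$$
\frac1{2B}\sum_\sigma\mathbb E\|\hat n^l_\sigma-\bar n^l_\sigma\|^2\le C_l\,\frac RN ,
$$

*where $C_l$ depends only on $l$, $T$ and the neuron parameters.*

*Proof.* All spike counts satisfy $\|n\|\le Q:=\sqrt T(1+T/t_{\rm ref})$. A spike train is a function of the initial state and of the path $D'W+C_m^{-1}\int I^\alpha$. By the Cameron–Martin formula and Pinsker's inequality, two currents $I$ and $\tilde I$ give path laws at total variation distance at most $\|I-\tilde I\|/(2C_mD')$. Since $\alpha'$ is integrable, $\Phi$ is Lipschitz, say with constant $\Lambda$.

A neuron on layer $l+1$ with pattern vector $x$ has cumulative input

$$
h^{l+1}(x)=\sum_{A\in\mathcal A}\chi_A(x)\,m^l_A,\qquad m_A^l=\frac1N\sum_j\chi_A(\boldsymbol\xi_j^l)\,n_j^l .
$$

Let $l\ge1$ and condition on the layers before $l$. The pairs $(\boldsymbol\xi^l_j,n^l_j)$ are then independent and identically distributed, and the mean count at pattern vector $x$ is $\Phi(h^l(x))$. Thus $h^{l+1}$ has conditional mean $\mathcal P[\Phi(h^l)]$, and each $m^l_A$ has conditional variance at most $Q^2/N$.

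By (5), $\bar h^{l+1}=\mathcal P[\Phi(\bar h^l)]$. Put $e_l^2=\mathbb E\,\mathbb E_x\|h^l(x)-\bar h^l(x)\|^2$. The $\chi_A$ are orthonormal and $\mathcal P$ is a contraction, so

$$
e_{l+1}^2\le\Lambda^2e_l^2+Q^2R/N .
$$

The same variance estimate on layer 0 gives $e_1^2\le Q^2R/N$.

Finally, $\hat n^l_\sigma$ has conditional mean $\mathbb E_x[\Phi(h^l(x))\mid\sigma]$ and conditional variance at most $2BQ^2/N$. By Jensen's inequality, the quantity in the theorem is at most $\Lambda^2e_l^2+2BQ^2/N$. Since $B\le R$, the claim follows. ∎

Because the initial state is stationary, delaying the input $\bar h^1$ of one channel delays its solution of (6) and leaves the other channels unchanged. Any pulse packet of the single-pattern chain, such as those found numerically in [7], therefore yields $B$-peak states with arbitrary peak times. For cues on two patterns, at fixed depth and in a fixed time window, Theorem 1 also replaces the condition $N/2^p\to\infty$ of [7] by $N/p\to\infty$.

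## IV. Results

### A. Construction of independent channels

We now ask how many patterns the sublattice splitting can accommodate. The exact couplings in part (b) below are a version of the pseudo-inverse rule [12].

**Theorem 2.** *Let $B$ be a power of two, use the sublattice splitting, and put $M=1+q(2B-1)$.*

*(a) The couplings (4) satisfy $\mathbb E\,\varepsilon^l\le2R/N$.*

*(b) Let $N\ge M$ and $\gamma\in[0,1]$. With probability at least $1-L(4B+1)e^{-(N-M)/(4B)}$, there are couplings satisfying (2) exactly. Their rank is at most $R$ if $\gamma=1$, and at most $M$ otherwise.*

*(c) For $0<\eta\le1$, all layers are $\eta$-balanced with probability at least $1-2Bq(L+1)e^{-\eta^2N/(6B)}$.*

*Proof.* (a) Given $\boldsymbol\xi_i^{l+1}=x$, the number $(J^l\mathbf 1_G)_i$ is an average of $N$ independent terms. By (5), their mean is the target value in (3). Summed over the $2B$ groups of one memory, the variances of these averages are at most

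$$
\frac1N\,\mathbb E_{\boldsymbol\xi}\Big(\sum_{A\in\mathcal A}\chi_A(x)\chi_A(\boldsymbol\xi)\Big)^2=\frac RN .
$$

Summing over $i$ and $\mu$ proves (a).

(b) Let $\mathcal H$ be the space of sums of functions of single blocks. It has dimension $M$. Suppose that each $g\in\mathcal H$ is determined by its values on the $N$ neurons of layer $l$. Let $J^l$ send these values to the values of $\frac12(g(x)-\gamma g(-x))$ on layer $l+1$, and let it vanish on the orthogonal complement. Then (2) holds, with the stated ranks. It remains to bound the probability that some nonzero $g\in\mathcal H$ vanishes on the whole layer.

We claim that a subspace $V\subset\mathcal H$ of dimension $r\ge1$ vanishes identically at a random $x$ with probability at most $e^{-r/(2B)}$. This is clear if $V$ contains a nonzero constant. Otherwise, let $V_t$ consist of the members that depend only on the first $t$ blocks, so that $V_0=\{0\}$. Put $d_t=\dim V_t-\dim V_{t-1}$.

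Modulo constants, the block-$t$ summands of the members of $V_t$ form a space of dimension $d_t$. Fix the earlier blocks. These summands are constant on the set of values of block $t$ at which $V_t$ vanishes, so that set has at most $2B-d_t$ elements. The probability is therefore at most $\prod_t(1-d_t/(2B))\le e^{-r/(2B)}$, as claimed.

Now reveal neurons one at a time, and track the subspace of $\mathcal H$ that vanishes on all of them. Put $z=e^{-1/(4B)}$. When this subspace has dimension $r$, the next neuron fails to reduce it with probability at most $z^{2r}$. The number $F$ of failures before dimension zero is reached is thus dominated by a sum of independent geometric variables, and

$$
\mathbb E\,z^{-F}\le\prod_{r=1}^M\frac{1-z^{2r}}{1-z^{2r-1}}\le\prod_{r=1}^M\frac{1-z^{2r+1}}{1-z^{2r-1}}\le\frac1{1-z}\le4B+1 .
$$

Hence $\Pr(F>N-M)\le(4B+1)z^{N-M}$. A union bound over the layers proves (b).

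(c) Each group size is binomial with mean $N/(2B)$. Apply the Chernoff bound and a union bound. ∎

### B. Lower bounds for arbitrary couplings

In the rest of this section, $B$ is any positive integer. Both the couplings and the splittings may be chosen after all the patterns on all layers have been seen.

#### 1. Exact independence

Define

$$
\kappa=\frac kB\quad\text{if }\gamma=1,\qquad\qquad\kappa=\frac{k}{2B-1}\quad\text{if }\gamma<1 .
$$

**Theorem 3.** *Let $L\ge2$ and $\eta\ge0$. With probability at least $1-2^{-N(L-1)}$, all couplings and $\eta$-balanced splittings that satisfy (2) obey*

$$
p\Big(1-\frac{k-1}{L-1}\Big)\le(1+\eta)\,\kappa\,\operatorname{rank}J^0+1 .
$$

We record a splitting as a matrix $Y$ with one row per neuron. The row $y=(y_1,\dots,y_p)$ has one symbol per memory. If the neuron lies in $G_{\mu bs}$, we set

$$
y_\mu=s\,\mathbf e_b\in\mathbb R^B\quad(\gamma=1),\qquad y_\mu=\mathbf e_{(b,s)}\in\mathbb R^{2B}\quad(\gamma<1).
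$$

In both cases $Y$ determines the patterns on its layer. The key step is the following count. For $B=1$ and $\gamma=1$, it reduces to Odlyzko's observation that an $r$-dimensional subspace contains at most $2^r$ sign vectors [13].

**Lemma.** *Let $W$ be a subspace of dimension at most $r$. At most $2^{(1+\eta)\kappa rN}$ $\eta$-balanced matrices $Y$ have all their rows in $W$.*

*Proof.* Choose such a matrix uniformly, and let $y$ be a uniformly chosen row of it. By subadditivity and concavity of the entropy $H$, the base-2 logarithm of the number of matrices is at most $NH(y)$. By balance, $y_\mu$ equals any given symbol with probability at most $(1+\eta)/(2B)$.

Define

$$
W_\mu=\{w_\mu:\ w\in W,\ w_1=\dots=w_{\mu-1}=0\},
$$

so that $\sum_\mu\dim W_\mu=\dim W$. Divide the $2B$ symbols into classes $\mathcal C$ according to their coset modulo $W_\mu$. Two vectors of $W$ that agree before position $\mu$ differ at that position by an element of $W_\mu$. The earlier symbols therefore determine the class of $y_\mu$, and

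$$
H(y_\mu\mid y_1,\dots,y_{\mu-1})\le\frac{1+\eta}{2B}\sum_{\mathcal C}|\mathcal C|\log_2|\mathcal C| . \tag{7}
$$

*Case $\gamma<1$.* A class of size $n$ supplies $n-1$ linearly independent differences in $W_\mu$, and different classes have disjoint supports. Hence $\sum_{\mathcal C}(|\mathcal C|-1)\le\dim W_\mu$. By convexity on $[1,2B]$,

$$
n\log_2n\le(n-1)\frac{2Bk}{2B-1}.
$$

So (7) is at most $(1+\eta)\kappa\dim W_\mu$.

*Case $\gamma=1$.* The zero coset contains $\pm\mathbf e_b$ for some number $n_0$ of channels. It contributes $n_0$ dimensions to $W_\mu$ and at most $2kn_0$ to the sum in (7).

The other classes come in pairs $\pm\mathcal C$. If $|\mathcal C|=n$, then $\mathcal C$ involves $n$ distinct channels and contributes $n-1$ dimensions. Since $\log_2n\le n-1$, the pair contributes

$$
2n\log_2n\le2(n-1)\log_2(2n)\le2k(n-1)
$$

to the sum. The channels involved in different contributions are disjoint. Thus the sum is at most $2k\dim W_\mu$, and (7) is again at most $(1+\eta)\kappa\dim W_\mu$.

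The chain rule gives $H(y)\le(1+\eta)\kappa r$. ∎

*Proof of Theorem 3.* Equation (2) implies $J^lY^l=Y^{l+1}U$ for a fixed invertible matrix $U$. For $\gamma=1$, $U$ is the identity. For $\gamma<1$, it is block diagonal with blocks $\frac12\begin{pmatrix}1&-\gamma\\-\gamma&1\end{pmatrix}$.

It follows that $\operatorname{rank}Y^1\le\operatorname{rank}J^0$. Moreover, if $W$ is the row space of $Y^1$, then every row of $Y^l$, $l\ge2$, lies in $WU^{1-l}$.

Let $r$ be the largest nonnegative integer that violates the theorem's inequality when substituted for $\operatorname{rank}J^0$. If there is none, there is nothing to prove.

Condition on the patterns of layer 1. There are at most $B^{Np}=2^{(k-1)Np}$ choices of $Y^1$. For each choice of rank at most $r$, the lemma confines the patterns of each later layer to a set of probability at most $2^{N((1+\eta)\kappa r-p)}$. These $L-1$ layers are independent. The probability of a violation is therefore at most

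$$
2^{(k-1)Np+N(L-1)((1+\eta)\kappa r-p)}\le2^{-N(L-1)} .
$$

∎

Theorems 2 and 3, together with $\operatorname{rank}J^0\le N$, give the following.

**Corollary.** *Fix $\gamma$ and a power of two $B$. Let $N\to\infty$ with $p/N\to a>0$, $L\to\infty$, $L\le N$ and $\eta=N^{-1/4}$. The following hold with probability tending to one.*

- *If $a<k/(2B-1)$, a network with independent $\eta$-balanced channels exists. The least possible rank of $J^0$ is $(1+o(1))p/\kappa$.*
- *If $a>\kappa$, no such network exists.*

The resulting sharp constants are:

| Number of peaks $B$ | 1 | 2 | 4 | 8 | 16 |
|---|---|---|---|---|---|
| Least rank per pattern, $\gamma=1$ | 1 | 1 | 4/3 | 2 | 16/5 |
| Capacity $p/N$, $\gamma<1$ | 1 | 2/3 | 3/7 | 4/15 | 5/31 |

For $\gamma=1$, the second peak costs no additional rank. A third peak already forces rank at least $(3/\log_26-o(1))p\approx1.16\,p$, by Theorem 3.

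#### 2. Approximate independence

Hebbian couplings satisfy (2) only approximately at finite $N$, and an exact rank argument cannot exclude approximate solutions. We next show that a small tolerance does not change the order of the capacity. A single layer of synapses suffices for this.

**Theorem 4.** *There are positive absolute constants $\varepsilon_0,c,C_0,N_0$ with the following property. Let $N\ge N_0$ and $p\ge C_0Nk/B$. With probability at least $1-e^{-cNp}$, every matrix $J^0$ and all $1$-balanced splittings of layers 0 and 1 have crosstalk $\varepsilon^0>\varepsilon_0$.*

We will find a subspace that is specified by the splittings of only a few memories, yet nearly contains half of all the patterns. The proof uses a determinant potential, as in online regression [14], and Maurey's sampling argument [15].

It also uses the Hanson–Wright inequality [16] in the following form. If $x$ is a uniform sign vector and $P$ is an orthogonal projection of rank $m$, then

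$$
\Pr\big(|x^{\mathsf T}Px-m|\ge m/2\big)\le2e^{-c_0m}, \tag{8}
$$

where $c_0>0$ is an absolute constant.

*Proof.* Put $c_1=c_0/4$. Choose an absolute constant $\zeta\in(0,1/24]$ so small that a set of $2N$ elements has at most $e^{c_1N/2}$ subsets of size at most $6\zeta N$. Set $\delta=\zeta/192$ and $\varepsilon_0=\delta^2/8$. Suppose that $\varepsilon^0\le\varepsilon_0$.

Let $g_{\mu b}\in\mathbb R^{2N}$ be the concatenation of $\mathbf 1_{G^l_{\mu b+}}-\mathbf 1_{G^l_{\mu b-}}$ for $l=0,1$. For fixed $\mu$, these vectors have disjoint supports and squared norms at most $4N/B$. Their sum is the concatenated pattern $x_\mu\in\{\pm1\}^{2N}$. Hence

$$
\Omega_\mu=\frac B{4N}\sum_bg_{\mu b}g_{\mu b}^{\mathsf T}
\quad\text{satisfies}\quad 0\preceq\Omega_\mu\preceq I,\quad\operatorname{tr}\Omega_\mu=B/2 .
$$

Let $\Gamma=\{(u,J^0u):u\in\mathbb R^N\}$, a subspace of dimension $N$. By (3),

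$$
\sum_{\mu,b}\operatorname{dist}(g_{\mu b},\Gamma)^2\le\varepsilon_0Np .
$$

At least $p/2$ memories therefore satisfy $\operatorname{tr}(P_{\Gamma^\perp}\Omega_\mu)\le\varepsilon_0B/2$, where $P$ denotes orthogonal projection. Call these memories *good*.

*Step 1: a subspace with a short description.* Start from $S=I$. While some good $\mu$ has $\operatorname{tr}(S^{-1}\Omega_\mu)>\delta B$, add $\Omega_\mu$ to $S$. The eigenvalues of $S^{-1/2}\Omega_\mu S^{-1/2}$ lie in $[0,1]$, where $\log_2(1+t)\ge t$. So each step increases $\log_2\det S$ by at least $\delta B$.

The determinant of $S$ is at most the product of the determinants of its compressions to $\Gamma$ and $\Gamma^\perp$. Bounding these by their traces, we find that after $n$ steps

$$
n\delta B\le N\log_2\Big(1+\frac{nB}{2N}\Big)+\frac{n\varepsilon_0B}{2}\log_2e .
$$

The last term is at most $n\delta B/2$. Since $\log_2(1+t)\le2\sqrt t$, the procedure stops after at most $n_*=8N/(\delta^2B)$ steps.

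Let $\Pi$ be the span of the eigenvectors of the final $S$ with eigenvalue greater than 2. The space $\Pi\cap\Gamma^\perp$ has dimension at least $\dim\Pi-N$, and the quadratic form of $S-I$ exceeds that of $I$ on it. Thus

$$
\dim\Pi\le N+\operatorname{tr}\big(P_{\Gamma^\perp}(S-I)\big)\le N+n_*\varepsilon_0B/2=3N/2 .
$$

Also $P_{\Pi^\perp}\preceq2S^{-1}$, so every good memory satisfies

$$
\sum_b\operatorname{dist}(g_{\mu b},\Pi)^2\le8\delta N . \tag{9}
$$

The space $\Pi$ is determined by at most $n_*$ labelings of $2N$ neurons with $2B$ symbols. It therefore belongs to a deterministic family of at most

$$
2(2B)^{2Nn_*}=2\cdot2^{16kN^2/(\delta^2B)} \tag{10}
$$

subspaces.

*Step 2: from channels to patterns.* Fix a good memory. Mark each channel independently with probability $\zeta$. Put $u_b=1-1/\zeta$ on marked channels and $u_b=1$ on the others.

The $u_b$ are independent, with mean zero and variance at most $1/\zeta$. By (9), the expected squared distance of $\sum_bu_bg_{\mu b}$ from $\Pi$ is at most $8\delta N/\zeta$. The set $Z$ of neurons in marked channels has expected size $2\zeta N$.

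By Markov's inequality, some marking keeps both quantities within three times these bounds. Outside $Z$, the vector $\sum_bu_bg_{\mu b}$ equals $x_\mu$. Hence, writing $\mathbb R^Z$ for the vectors supported on $Z$,

$$
\operatorname{dist}(x_\mu,\Pi+\mathbb R^Z)^2\le N/8\quad\text{for some }Z\text{ with }|Z|\le6\zeta N. \tag{11}
$$

*Step 3: counting.* Fix a member $\Pi$ of the family with dimension at most $3N/2$. Each space $\Pi+\mathbb R^Z$ has codimension at least $N/4$. By (8) and the choice of $\zeta$, a random pattern satisfies (11) with probability at most $2e^{-c_1N/2}$.

The $p$ patterns are independent. So at least half of them satisfy (11) with probability at most

$$
2^p\big(2e^{-c_1N/2}\big)^{p/2}\le e^{-c_1Np/8}
$$

when $N_0$ is large. For large $C_0$ and $N_0$, the number (10) is at most $e^{c_1Np/16}$. A union bound finishes the proof. ∎

For powers of two $B\le N/(\log N)^2$, Theorem 2 gives a matching construction with probability tending to one: take $q=\lfloor N/(4B)\rfloor$ and $\eta=1$. The capacity at tolerance $\varepsilon_0$ is therefore $\Theta(Nk/B)$, uniformly over this range of $B$. By Theorem 2(a), the local rule (4) attains the same order for the expected crosstalk.

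#### 3. Propagation without independence

A network might transmit $B$ separate packets without satisfying (2) even approximately. Without noise, a resting neuron responds to a synchronous volley exactly when the total weight of the volley reaches a threshold $\theta$. Put

$$
w^l_{i\mu b}=\big(J^l\mathbf 1_{G^l_{\mu b+}}\big)_i .
$$

Fix $\theta$, a margin $\Delta>0$ and a constant $K\ge1$. We now require only that each packet, presented alone, trigger its successor and nothing else, with bounded mean-square input:

$$
w^l_{i\mu b}\ \begin{cases}\ge\theta+\Delta,&i\in G^{l+1}_{\mu b+},\\ \le\theta-\Delta,&\text{otherwise},\end{cases}
\qquad\quad\frac1{Np}\sum_{i,\mu,b}\big(w^l_{i\mu b}\big)^2\le K\Delta^2 . \tag{12}
$$

Couplings that satisfy (2) also satisfy (12), with $\theta=\Delta=1/4$ and $K=4$.

**Theorem 5.** *Let $L\ge2k$ and $p\ge1600KNk^2/B$. With probability at least $1-2^{-Np}$, no couplings and $1$-balanced splittings satisfy (12) for all $l<L$.*

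The proof uses the perceptron mistake bound [17] as a compression scheme [18].

*Proof.* Fix the groups $G^l_{\mu b+}$ on layer $l$, and index them by $\omega=(\mu,b)$. We count the possible groups on layer $l+1$.

Let $P$ be the projection in $\mathbb R^{pB}$ onto the row space of the $N\times pB$ indicator matrix of the fixed groups. Then $\operatorname{tr}P\le N$, and each vector $w_i=(w^l_{i\omega})_\omega$ lies in the range of $P$.

Put $\lambda=40k$ and $\rho=\lambda N/(pB)$. Call $\omega$ *heavy* if $P_{\omega\omega}>\rho$. There are at most $pB/\lambda$ heavy indices. Their groups on layer $l+1$ have total size at most $Np/\lambda$.

For each neuron $i$, start from $u=0$. Suppose that, for some non-heavy $\omega$, the test $u_\omega>\theta$ wrongly predicts whether $i$ belongs to group $\omega$ on layer $l+1$. Add $(\Delta/\rho)P\mathbf e_\omega$ to $u$ if $i$ belongs to the group, and subtract it otherwise. By (12), this decreases $\|u-w_i\|^2$ by at least

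$$
\frac{2\Delta^2}{\rho}-\frac{\Delta^2P_{\omega\omega}}{\rho^2}\ge\frac{\Delta^2}{\rho}.
$$

Repeat until all these predictions are correct. The total number of updates, over all neurons, is at most

$$
\rho KNp=\lambda KN^2/B\le Np/\lambda .
$$

The final vectors $u$ depend only on the multiset of updates. The groups on layer $l+1$ are therefore determined by a multiset of at most $m=2Np/\lambda$ items $(i,\omega,\text{type})$. The three types are addition, subtraction and membership in a heavy group. The number of such multisets is at most

$$
\Big(\frac{e(3NpB+m)}{m}\Big)^{m}\le(6B\lambda)^{m}\le2^{Np/2},
$$

because $\log_2(6B\lambda)=k+\log_2(120k)\le10k$.

On layer 0 there are at most $(B+1)^{Np}\le2^{kNp}$ choices of the groups $G^0_{\mu b+}$. Hence at most $2^{(k+L/2)Np}$ sequences of groups can satisfy (12). Each sequence determines all $(L+1)Np$ pattern bits. The total probability is at most $2^{(k-L/2-1)Np}\le2^{-Np}$. ∎

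## V. Summary and Discussion

We have determined how far the two-peak state of [7] can be extended. For $B$ a power of two, storing products of patterns gives every memory $B$ independent packets, with noise as well as without it. Each sublattice then serves $\log_2(2B)$ memories at once. The lower bounds show that no balanced splitting does better, in leading constant for the rank under exact independence and in order of magnitude for the capacity under small crosstalk.

The rank of the couplings is the number of overlaps through which one layer drives the next. For $\gamma=1$, the optimal rank per pattern, $B/\log_2(2B)$, equals one at both $B=1$ and $B=2$ and is larger beyond. This explains why a second independent packet appears in the plain Hebbian network at no cost, whereas a third requires additional overlaps.

The results have three limits. First, for $\gamma=1$ the exact capacity is located only between $k/(2B-1)$ and $k/B$ patterns per neuron, although the optimal rank is sharp. Second, Theorem 5 leaves a factor of order $\log(2B)$ between the construction and the bound for networks without independence, and it needs a margin and bounded mean-square input. Third, the construction gives each memory one prescribed splitting, whereas the Hebb rule can split a memory in two along any other pattern. We prove that the multi-peak states exist and that their channels decouple, but we make no claim about their basins of attraction.
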